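# Convergence of the Dafermos–Sparrow Operator $E_{dsj}$ Is Undecidable for Two Origin–Destination Pairs

Claude

*Autonomous unpublished manuscript*

The equilibration operator $E_{dsj}$ is studied on general transportation networks with strictly convex quadratic link costs. When one pair of nodes has positive demand, the iterates approach an optimum or a cycle of period two at a geometric rate. Deciding whether they converge from every start is then coNP-complete, if the allowable paths are listed in the input. When two pairs have positive demand, the same question is undecidable, even with rational costs, unit demands and all paths allowable. The results persist under any fixed rational damping factor in $(0,1]$.

Key words: Algorithm; equilibration operator; traffic assignment; undecidability.

## Introduction

A common way to solve a traffic assignment problem is to visit the origin–destination pairs in turn and redistribute the demand of each among its paths. Dafermos and Sparrow [1] introduced for this purpose the operator $E_{dsj}$, which treats the paths of the current pair as though they were disjoint. A subproblem of the same form is the core of the greedy method of Xie, Nie and Liu [2].

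For quadratic costs, Dafermos and Sparrow proved convergence on "almost simple" networks, in which a link used by a pair lies on one, two or all of its paths. They also gave a network with a triple link on which the iterates oscillate with period two. They nevertheless recommended trying the operator on general networks, since any limit is optimal. This raises two questions. Is their oscillation the only way in which the operator can fail? Can their sufficient condition be replaced by a test which is also necessary?

We show that both answers are yes for one pair and no for two pairs. With two pairs, no algorithm can decide from the network and its costs whether $E_{dsj}$ converges, although the problem being solved is a convex quadratic program.

Projection methods for traffic assignment are known to converge when the step is small enough for the network at hand [3]. Multiplicative weights dynamics in routing games can be chaotic when it is not [4]. Replicator dynamics in general matrix games can simulate Turing machines along chosen trajectories [5].

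The closest results belong to the theory of neural networks. Networks with symmetric weights and simultaneous updates have no periods greater than two [6, 7]. Our treatment of one pair uses the energy function of that literature and the error bound method of Luo and Tseng [8]. Updating a symmetric network block by block can restore the computing power lost through symmetry; this was shown for finite-state networks in [9, 10]. For saturated linear systems with *arbitrary* matrices, Blondel, Bournez, Koiran and Tsitsiklis [11] proved that global convergence is undecidable. We follow them in reducing from Hooper's immortality problem [12], and we code tapes by real numbers as in [13, 14].

In our problem the matrix is the Hessian of a convex network cost, and the scaling is dictated by its diagonal. Every influence of one path on another is returned with equal strength, and this return must be controlled for *every* initial pattern. The main new step, Theorem (2.1), is a network with two pairs in which all activity either dies out or travels in one direction around a ring, where it is acted on by an arbitrary prescribed matrix.

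The paper has two sections. Section 1 formulates the decision problems and treats one pair. Section 2 constructs the ring, makes it simulate a Turing machine, and compares the two cases. The hardness proof for one pair is given in the appendix.

## 1. The Convergence Problem for the Operator $E_{dsj}$

### 1.1. Generalities

We use the quadratic model of [1]. A link $a$ of a directed network, carrying flow $\bar f_a$, has cost
$$c_a(\bar f_a)=g_a\bar f_a^2+h_a\bar f_a,\qquad g_a>0,\quad h_a\ge0 .$$
We call $\gamma_a=2g_a$ its *slope* and $h_a$ its *free cost*. By a *pair* we mean an ordered pair $w$ of nodes with demand $d_w>0$. A feasible flow pattern $f$ distributes each $d_w$ over a set $\mathcal P_w$ of allowable paths. For a path $p$ put
$$D_p=\sum_{a\in p}\gamma_a,\qquad \mu_p(f)=\sum_{a\in p}(\gamma_a\bar f_a+h_a).\tag{1.1}$$

The link flows which minimize the total cost are unique. A pattern is optimal if and only if each pair uses only paths of least marginal cost $\mu_p$ [1, Theorems (1.1), (1.2)]. The user equilibrium problem with affine travel times has the same form, so our results apply to it as well.

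Fix once and for all a rational $\lambda\in(0,1]$, and write $[x]_+=\max(x,0)$. The operator $E_w$ changes only the flows of $w$, replacing them by
$$f'_p=\left[f_p+\lambda\,\frac{M-\mu_p(f)}{D_p}\right]_+,\qquad p\in\mathcal P_w ,\tag{1.2}$$
where $M$ is the unique number for which they sum to $d_w$. Let $E$ be the composition of the $E_w$ in a fixed order. For $\lambda=1$, (1.2) is formula (2.12) of [1], and $E=E_{dsj}$.

A pattern is optimal if and only if every $E_w$ fixes it. Each $E_w$ is an affine map followed by a weighted projection, and so is Lipschitz. Once the set of nonnegative brackets in (1.2) is specified, $M$ is affine in $f$. Thus the feasible set is a finite union of polytopes on each of which $E_w$ is affine, and $M$ is continuous.

### 1.2. Formulation of the Problems $Q_1$ and $Q_2$

DEFINITION (1.1): The operator $E$ *converges from $f$* if the link flows of $E^nf$ tend to the optimal link flows. As in [1], $E$ *induces an algorithm* if it converges from every feasible $f$.

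PROBLEM $Q_1$: Given a network with rational costs and demands, decide whether $E$ induces an algorithm.

PROBLEM $Q_2$: Given also a rational feasible pattern $f$, decide whether $E$ converges from $f$.

### 1.3. Study of Networks With One Pair

THEOREM (1.1): *In the quadratic model with one pair, for every feasible $f$ the sequences $E^{2n}f$ and $E^{2n+1}f$ converge at a geometric rate. Their limits $x,y$ satisfy $Ex=y$ and $Ey=x$.*

PROOF: Write $\mu(x)=Hx+h$, where $H$ is symmetric. Put $T=\operatorname{diag}(D_p/\lambda)$ and
$$\Phi(x,y)=\tfrac12x\cdot Tx+\tfrac12y\cdot Ty+x\cdot(H-T)y+h\cdot(x+y).$$
This function is symmetric in $x,y$ and strongly convex in each. Since $\nabla_y\Phi=\mu(x)+T(y-x)$, (1.2) says that $Ex$ minimizes $\Phi(x,\cdot)$ over the feasible set.

Let $x_n=E^{2n}f$, $y_n=Ex_n$, $\Phi_n=\Phi(x_n,y_n)$ and $\delta_n=\|x_{n+1}-x_n\|$. For some $c>0$,
$$\Phi_{n+1}\le\Phi(x_{n+1},y_n)\le\Phi_n-c\,\delta_n^2 .\tag{1.3}$$
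Hence $\Phi_n$ decreases to a limit $\Phi_\infty$, and $\delta_n\to0$.

Cover the feasible set by finitely many polytopes on which $E$ and $E^2$ are affine. Let $X$ be the set of fixed points of $E^2$; it contains the optimal patterns. By Hoffman's theorem [15], the distance from a point to the solution set of a consistent linear system is at most a constant times its residual. We apply this on the polytopes which meet $X$. On the others, $\|E^2x-x\|$ has a positive minimum. Therefore
$$\operatorname{dist}(x,X)\le C\|E^2x-x\|\quad\text{for all feasible }x.\tag{1.4}$$

For $x\in X$, each argument of $(x,Ex)$ minimizes $\Phi$ given the other. The derivative of $\Phi$ there is thus nonnegative in every feasible direction. The points $(x,Ex)$ with $x$ in $X$ and in one given polytope form a convex set. Inside any segment of this set both directions are feasible, so $\Phi$ is constant on it. Hence $\Phi(x,Ex)$ takes finitely many values on $X$.

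Let $\hat x_n\in X$ be nearest to $x_n$, and let $\hat y_n=E\hat x_n$. By (1.4), $\Phi(\hat x_n,\hat y_n)$ tends to $\Phi_\infty$, and so equals it for large $n$. Moreover $u=\hat x_n-x_{n+1}$ and $v=\hat y_n-y_n$ are $O(\delta_n)$. By minimality,
$$\nabla_x\Phi(x_{n+1},y_n)\cdot u\ge0,\qquad \nabla_y\Phi(x_n,y_n)\cdot v\ge0 .$$
Replacing $x_n$ by $x_{n+1}$ changes the second expression by $O(\delta_n^2)$. Expanding $\Phi$ about $(x_{n+1},y_n)$ now gives $\Phi_\infty\ge\Phi(x_{n+1},y_n)-O(\delta_n^2)$. With (1.3), for large $n$,
$$\Phi_{n+1}-\Phi_\infty\le C'(\Phi_n-\Phi_{n+1}).$$
Thus $\Phi_n-\Phi_\infty$ decays geometrically, and by (1.3) so does $\delta_n$. The theorem follows because $E$ is Lipschitz. Q.E.D.

By a *two-cycle* we mean patterns $x\ne y$ with $Ex=y$ and $Ey=x$.

THEOREM (1.2): *In the quadratic model with one pair, $E$ induces an algorithm if and only if it has no two-cycle. Problem $Q_1$ for one pair is decidable. It is coNP-complete when the allowable paths are given by a list.*

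PROOF: If there is no two-cycle, Theorem (1.1) gives convergence to a fixed point, which is optimal. For a two-cycle, adding the optimality conditions of its two steps gives
$$\sum_a\gamma_a(\bar x_a-\bar y_a)^2=(x-y)\cdot H(x-y)\ge2(x-y)\cdot T(x-y)>0,$$
so the link flows oscillate.

Specify the signs of the brackets in both steps, and a path with $x_p>y_p$. The existence of a two-cycle with these specifications is a linear program. Hence $Q_1$ is decidable, and lies in coNP when the paths are listed. Hardness is proved in the appendix. Q.E.D.

## 2. Construction of Networks on Which $E$ Performs a Computation

### 2.1. Generalities

We first describe a way to remove the scaling $D_p$ from (1.2). Among a given collection of paths, call a link *private* if only one of them uses it, and *shared* otherwise.

A *bundle* is a set of $k$ paths of one pair with the same shared links, of total slope $\theta$, and the same total free cost. The private links of each path are required to have total slope $\lambda k-\theta>0$. These paths have marginal costs $\mu_p=\nu+(\lambda k-\theta)f_p$ with a common $\nu$, and (1.2) becomes
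$$f'_p=\left[\kappa f_p+\frac{M-\nu}{k}\right]_+,\qquad\kappa=1-\lambda+\frac\theta k\in[0,1).\tag{2.1}$$
Differences of flows within a bundle therefore contract by the factor $\kappa$. If the flows are equal they remain equal, and their sum $z$ obeys
$$z'=[\kappa z+M-\nu]_+ .\tag{2.2}$$

Next we define the iteration to be simulated. Let $V$ be a finite set and $s(z)=Az+b$ a rational affine map of $\mathbb R^V$. No symmetry is assumed. Write $|z|$ for the sum of the coordinates of $z\ge0$, and $\mathbf 1$ for the vector of ones.

DEFINITION (2.1): A *chain* for $s$ is a finite or infinite sequence of nonnegative vectors with $0<|z_t|\le1$ and
$$z_{t+1}=[s(z_t)+\alpha_t\mathbf 1]_+,\qquad\alpha_t\le1 .\tag{2.3}$$
It is *full* if $|z_t|=1$ and $\alpha_t\le0$ throughout.

THEOREM (2.1): *From $s$ one can compute a network $\mathcal T(s)$ with rational quadratic costs, two pairs of unit demand and all paths allowable. One can also compute a rational linear map $F$ sending probability vectors on $V$ to feasible patterns. They have the following properties.*

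1. *If $s$ has no infinite chain, $E$ induces an algorithm.*
2. *If no infinite chain begins at $z$, then $E$ converges from $F(z)$.*
3. *If $z_0,\dots,z_{2n}$ is a full chain, the link flows of $E^nF(z_0)$ are at $\ell_1$-distance at least $1$ from the optimal link flows.*

The proof occupies section 2.2.

### 2.2. The Network Associated With an Affine Map

#### a. The Links and Paths

Choose an integer $L\ge2+\max|A_{ij}|+\max|b_i|$. Take four copies $V_1,\dots,V_4$ of $V$, called *layers* and indexed modulo 4. Put
$$(\beta_1,\beta_2,\beta_3,\beta_4)=(8L,6L,4L,2L),$$
$$S_{ij}=S_{ji}=\beta_\tau+A_{ij}\qquad(i\in V_\tau,\ j\in V_{\tau-1}).$$
This defines $S_{ij}<9L$ whenever $i$ and $j$ lie in layers of opposite parity.

Pair 1 will have a bundle for each element of $V_1\cup V_3$ and a *rest bundle* $r_1$. Pair 2 will have a bundle for each element of $V_2\cup V_4$ and a rest bundle $r_2$. Each bundle has $k$ paths, and these paths are called *regular*. They run through the following node-disjoint links, called *stations*.

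- For $\tau\in\{1,3\}$ and $\sigma\in\{2,4\}$ there is a station $a_{\tau\sigma}$ of slope $10L$. It is used by the bundles of $V_\tau$ and by all bundles of pair 2 *outside* $V_\sigma$, including $r_2$.
- For $i$ in an odd layer and $j$ in an even layer there is a station $e_{ij}$ of slope $10L-S_{ij}$, used by the bundles $i$ and $j$.
- Each regular path has one private station.

Place the stations at positions $1,\dots,P-1$ in the order
$$a_{12},\ a_{32};\quad\text{private stations of pair 2};\quad\text{the }e_{ij};\quad\text{private stations of pair 1};\quad a_{14},\ a_{34}.$$
Pair 1 has its origin at position $0$ and its destination at $P$. Pair 2 has its origin at $P$ and its destination at $0$. These are four distinct nodes.

A regular path of pair 1 visits its stations from left to right, and one of pair 2 from right to left. Whenever two stations or terminals are consecutive on some regular path, join the end of the first to the start of the second by a single *connector*. It has slope 1 and free cost $\Lambda$ times the distance between their positions.

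No connector of a pair jumps over the block of that pair's private stations. Up to and including this block, each station is entered by at most one connector of the pair. From this block on, each is left by at most one. Hence an origin–destination path which uses only its own pair's connectors is regular. The connectors of a regular path have total free cost $\Lambda P$. Any other path moves backward at least once, and has free cost at least $\Lambda(P+2)$.

The total shared slope $\theta_i$ of a bundle $i$ is the same for all $k\ge2$. Choose $k$ with $\lambda k\ge\theta_i+3$ for all bundles. Give each private station of bundle $i$ the slope $\lambda k-\theta_i-2$. Together with its two connectors, this supplies the private slope required in section 2.1. The free costs of the private stations are fixed below, independently of $\Lambda$. The other stations have free cost zero.

Finally we choose $\Lambda$. For a regular path $q$, the inequality $f'_q\le1$ gives $M\le\mu_q+D_q/\lambda\le\Lambda P+C$, where $C$ is computable and independent of $\Lambda$ and $f$. For an irregular path, $\mu_p\ge\Lambda(P+2)$, while $D_p$ does not depend on $\Lambda$. We take $\Lambda$ so large that its bracket in (1.2) is always negative. After one application of $E=E_2E_1$, only regular paths carry flow, and we disregard the others.

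#### b. The Equations for the Bundles

Call a pattern *balanced* if the flows within each bundle are equal. Let $z_i$ be the flow of bundle $i$ and $m^\tau$ the total flow of layer $V_\tau$. For $i\in V_\tau$ we compute $\nu_i-\nu_r$, where $r$ is the rest bundle of the same pair.

The station $a_{\tau\sigma}$ carries $m^\tau+1-m^\sigma$. For either pair, these stations therefore contribute a constant plus
$$10L\,(2m^\tau-m^{\tau-1}-m^{\tau+1}).$$
The stations $e_{ij}$ contribute a positive multiple of $z_i$ plus
$$10L\,(m^{\tau-1}+m^{\tau+1})-\sum_jS_{ij}z_j .$$
A shared connector is used by one bundle of a layer, by one whole layer, or by all of pair 2 outside one layer. The connectors thus contribute a constant plus nonnegative multiples of $z_i$ and $m^\tau$.

Choose the free costs of the private stations so that the total constant in $\nu_i-\nu_r$ is $\beta_\tau-b_i$. Adding the same amount to all of them makes them nonnegative.

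Let step $t\ge1$ apply $E_1$ for odd $t$ and $E_2$ for even $t$. For $\tau\equiv t\pmod 2$, let $z_t^\tau\in\mathbb R^V$ be the flows of $V_\tau$ after step $t$, and let $m_t^\tau=|z_t^\tau|$. The initial flows have indices $t=-1,0$. For balanced patterns, (2.2) gives
$$z_{t+1}^\tau=\Big[s(z_t^{\tau-1})+A^{\mathsf T}z_t^{\tau+1}-R_\tau z_{t-1}^\tau+\big(\tilde M-\beta_\tau(1-m_t^{\tau-1})+\beta_{\tau+1}m_t^{\tau+1}\big)\mathbf 1\Big]_+ .\tag{2.4}$$
Here $\tilde M=M-\nu_r$, and every entry of the matrix $R_\tau$ is at least $20L-1\ge19L$.

The rest bundle receives $[\kappa_rz_r+\tilde M]_+$, so $\tilde M\le1$. Since $m_t^{\tau-1}+m_t^{\tau+1}\le1$, the entries of $s(z_t^{\tau-1})+A^{\mathsf T}z_t^{\tau+1}$ are at most $L-2$.

The following lemma shows that flow can pass around the ring in only one direction.

LEMMA (2.1): *For every balanced initial pattern and every $t\ge0$, if $z_{t+1}^\tau\neq0$ then $m_t^{\tau-1}>1/2$.*

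PROOF: Put $m=m_t^{\tau-1}$. For $\tau=1,2,3$ we have $\beta_\tau-\beta_{\tau+1}=2L$ and $m_t^{\tau+1}\le1-m$. Every entry of the bracket in (2.4) is then at most
$$L-1-2L(1-m),\tag{2.5}$$
which is negative unless $m>1/2$.

Let $\tau=4$, so that $t\ge1$. If $z_t^1\ne0$, the case already proved gives $m_{t-1}^4>1/2$. The entries of the bracket are then at most $L-1+8L-19L/2<0$. If $z_t^1=0$, the bound (2.5) holds again because $\beta_4=2L$. Q.E.D.

#### c. Proof of Theorem (2.1)

Let $f^*$ be the balanced pattern with all flow on the rest bundles. By Lemma (2.1) both operators fix it, so it is optimal. Let $F(z)$ be the balanced pattern in which $V_3$ and $V_4$ each carry $z$.

Consider any balanced initial pattern. If both layers are empty at some time $t\ge0$, the lemma shows that all layers are empty at all later times. The iterates then reach $f^*$.

Otherwise exactly one layer is occupied at each time $t\ge1$, since two layers cannot both have had flow greater than $1/2$. Its index advances by one at each step. Denote its flow vector by $z_t$. For $t\ge2$, the terms $z_t^{\tau+1}$ and $z_{t-1}^\tau$ vanish in the equation for the occupied layer. Hence (2.4) reduces to (2.3), with
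$$\alpha_t=\tilde M-\beta_\tau(1-|z_t|)\le1 .$$
Thus $z_2,z_3,\dots$ is an infinite chain. If the initial pattern is $F(z_0)$, the same terms vanish for $t=0,1$, and the chain begins at $z_0$. This proves property 2.

For property 1, suppose there is no infinite chain. Then every balanced pattern reaches $f^*$. At $f^*$, the brackets of all paths outside the rest bundles are strictly negative, by (2.5). By continuity they remain negative on the set $\mathcal N$ of patterns in which the flows outside the rest bundles, and the differences within the rest bundles, are below a sufficiently small $\epsilon$. By (2.1), both operators preserve $\mathcal N$, and all iterates starting in $\mathcal N$ converge to $f^*$.

Now let $f$ be arbitrary. By (2.1), any limit point $\hat f$ of $E^nf$ is balanced, so $E^j\hat f=f^*$ for some $j$. By continuity some iterate of $f$ lies in $\mathcal N$. This proves property 1.

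For property 3, we show by induction that step $t$ places $z_t$ on $V_t$. Suppose $V_{\tau-1}$ carries $z_t$ at time $t$, and $V_{\tau-2}$ carries unit flow at time $t-1$. Try $\tilde M=\alpha_t\le0$ in (2.4). Then $V_\tau$ receives $z_{t+1}$ and the rest bundle receives nothing. The entries of the bracket for $V_{\tau-2}$ are at most $L+8L-19L<0$. The flows sum to 1, so this is the correct value of $\tilde M$.

The private stations of the rest bundles therefore remain empty, whereas at the optimum their flows sum to 2. Q.E.D.

### 2.3. The Affine Map Associated With a Turing Machine

Consider a deterministic Turing machine with state set $Q$ and symbols $\Sigma=\{2,4,\dots,2n\}$. An instruction writes a symbol, moves the head left or right, and changes the state. The machine halts when no instruction applies.

A *configuration* is a triple $(q,x,y)$. Here $x$ lists the symbols to the left of the head, read outward, and $y$ lists those from the scanned square rightward. Both are arbitrary infinite sequences. The machine is *immortal* if it runs forever from some configuration. Hooper [12] proved that no algorithm decides whether a given machine is immortal.

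Put
$$B=8n+1,\qquad N=8B,\qquad G=4B+2,\qquad K=2(1+B+2GN^2).$$
Code a sequence by $\operatorname{code}(x)=\sum_{j\ge0}x_jB^{-j}$, which lies in $[x_0,x_0+\frac14]$.

We also decode every real number $u$. If $|u-a|\le\frac34$ for some $a\in\Sigma$, then $\operatorname{dec}(u)$ is $a$ followed by $\operatorname{dec}(B(u-a))$. Otherwise $\operatorname{dec}(u)=2,2,\dots$. Clearly $\operatorname{dec}(\operatorname{code}(x))=x$.

A *cell* is a pair $(q,c)$ with $q\in Q$ and $c\in\{1,2,\dots,2n+1\}^2$. It is *live* if $c\in\Sigma^2$ and the machine has an instruction for state $q$ and scanned symbol $c_2$. If that instruction writes $a$, define for $U\in\mathbb R^2$
$$\varphi^{q,c}(U)=\begin{cases}\big(a+U_1/B,\ \ B(U_2-c_2)\big)&\text{for a move right},\\[2pt] \big(B(U_1-c_1),\ \ c_1+(U_2-c_2+a)/B\big)&\text{for a move left}.\end{cases}$$
For the other cells put $\varphi^{q,c}=0$.

Suppose the cell is live and $\|U-c\|_\infty\le\frac34$. Then $\|\varphi^{q,c}(U)\|_\infty\le B$. Since $(2n+\frac34)/B\le\frac34$, decoding $\varphi^{q,c}(U)$ gives the tape of the successor of $(q,\operatorname{dec}U_1,\operatorname{dec}U_2)$. If $U$ is the exact code of the tape, $\varphi^{q,c}(U)$ is the exact code of the next tape.

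Let $V$ have four elements $(q,c,i,\pm)$, $i=1,2$, for each cell. For $z\in\mathbb R^V$ put
$$U_i(z)=N\sum_{q,c}(z_{q,c,i,+}-z_{q,c,i,-}).$$
Let $m_q(z)$ be the total flow on the live cells whose instruction leads to state $q$. With $U=U(z)$, define the affine map
$$s_{q,c,i,\pm}(z)=G(2c\cdot U-c\cdot c)\ \pm\ \frac{\varphi_i^{q,c}(U)}{2N}\ -\ K\big(1-m_q(z)\big).\tag{2.6}$$
The first term favors the grid point nearest to $U$, the second writes the new tape, and the third selects the state.

For $z\ge0$ with $|z|\le1$ we have $\|U\|_\infty\le N$. The first term is then at most $2GN^2$, and the second is at most $B$ in absolute value.

LEMMA (2.2): *Let $z_0,z_1,\dots$ be an infinite chain for (2.6). For each $t$ there is a unique state $q_t$ with $m_{q_t}(z_t)>1/2$. The configurations $(q_t,\operatorname{dec}U_1(z_t),\operatorname{dec}U_2(z_t))$ form an infinite computation.*

PROOF: Put $U=U(z_t)$, and let $(q,c)$ carry flow in $z_{t+1}$. Since $\alpha_t\le1$, the choice of $K$ forces $m_q(z_t)>1/2$. At most one state has this property, so every occupied cell has the same state $q_t$.

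Compare a positive coordinate of $(q_t,c)$ with any coordinate of $(q_t,c')$. The bracket of the latter is at most 1. With Euclidean norms, it follows that
$$G\big(\|U-c\|^2-\|U-c'\|^2\big)<1+2B=G/2 .$$
If $(q_t,c)$ is live, all four neighbors of $c$ belong to the grid. Taking them as $c'$ gives $\|U-c\|_\infty\le\frac34$. In particular, at most one live cell is occupied.

Because the chain continues, $m_{q_{t+1}}(z_{t+1})>1/2$. Hence exactly one live cell $(q_t,c)$ is occupied, its flow exceeds $1/2$, and its instruction leads to $q_{t+1}$.

Its four coordinates have the form $[\rho\pm\epsilon_i]_+$, where $\epsilon_i=\varphi_i^{q_t,c}(U)/(2N)$ and $|\epsilon_i|\le1/16$. Their sum exceeds $1/2$, so $\rho>1/16$ and none of them is truncated. A cell which is not live has four equal coordinates and contributes nothing to $U$. Therefore $U(z_{t+1})=\varphi^{q_t,c}(U)$ exactly, and decoding gives the next configuration. Q.E.D.

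Say that a probability vector $z$ *represents* $(q,x,y)$ if $m_q(z)=1$ and $U(z)=(\operatorname{code}x,\operatorname{code}y)$.

LEMMA (2.3): *Suppose $(q,x,y)$ has a successor. Put $c=(x_0,y_0)$ and $U=(\operatorname{code}x,\operatorname{code}y)$. Let $z^+$ have coordinates $\frac14\pm\varphi_i^{q,c}(U)/(2N)$ on the cell $(q,c)$ and zero elsewhere. Then $z^+$ represents the successor. If $z$ represents $(q,x,y)$, then $z,z^+$ is a full chain.*

PROOF: The first assertion follows from the properties of $\varphi^{q,c}$. For the second, take $\alpha=\frac14-G(2c\cdot U-c\cdot c)$, which is negative because $U\ge c$. On the cell $(q,c)$, the vector $s(z)+\alpha\mathbf 1$ agrees with $z^+$.

For $c'\ne c$ we have $\|U-c'\|^2-\|U-c\|^2\ge\frac12$, since $\|U-c\|_\infty\le\frac14$. The entries on $(q,c')$ are thus at most $\frac14+B-G/2<0$. For $q'\ne q$ we have $m_{q'}(z)=0$, and the entries are negative by the choice of $K$. Q.E.D.

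### 2.4. Undecidability of the Problems $Q_1$ and $Q_2$

We can now combine the two constructions.

THEOREM (2.2): *For every fixed rational $\lambda\in(0,1]$, and in particular for $E=E_{dsj}$, problem $Q_1$ is undecidable. This holds for networks with rational quadratic costs, two pairs of unit demand and all paths allowable.*

PROOF: Given a machine, form $s$ by (2.6) and compute $\mathcal T(s)$. If the machine is not immortal, Lemma (2.2) shows that $s$ has no infinite chain. Then $E$ induces an algorithm, by property 1 of Theorem (2.1).

If the machine is immortal, Lemma (2.3) turns an infinite computation, from its second configuration on, into an infinite full chain. Then $E$ does not induce an algorithm, by property 3. A decision procedure for $Q_1$ would therefore contradict Hooper's theorem. Q.E.D.

THEOREM (2.3): *For every fixed rational $\lambda\in(0,1]$, the following hold in the same class of networks.*

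1. *There is a single network on which $Q_2$ is undecidable.*
2. *There is no computable function $n(\mathcal T)$ such that, whenever $E$ induces an algorithm on $\mathcal T$, the link flows from every start come to $\ell_1$-distance less than 1 from the optimum within $n(\mathcal T)$ iterations.*

PROOF: For the first part take a universal machine. Consider a configuration with finitely many nonblank symbols which has not yet halted. Lemma (2.3) gives a computable rational vector $z$ representing its successor. By Lemmas (2.2) and (2.3) and properties 2 and 3, $E$ converges from $F(z)$ if and only if the machine halts.

For the second part, suppose such a function exists, and compute $n=n(\mathcal T(s))$ for a given machine. If the machine is not immortal, $E$ induces an algorithm. By Lemma (2.3) and property 3, the machine then has no computation of $2n+1$ steps. An immortal machine does have one. The existence of such a computation depends on finitely many squares and can be checked, so immortality would be decidable. Q.E.D.

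REMARK (2.1): Take the machine with one state and two symbols which always moves right and leaves the tape unchanged. Its full chains reproduce the shift on two-sided binary sequences. Periodic tapes then give cycles of $E$ of arbitrarily large period on one fixed network with two pairs.

### 2.5. Comparison Between One Pair and Two Pairs

The proof of Theorem (1.1) works unchanged on a product of simplices. If any number of pairs are updated *simultaneously* by (1.2), the iterates still approach a fixed point or a two-cycle, and convergence from every start is decidable. Undecidability thus arises from letting the second pair see the new flows of the first.

Damping chosen after inspecting the network does ensure convergence. Suppose no link lies on more than $\rho$ paths of one pair. By the Cauchy–Schwarz inequality, $E_w$ lowers the total cost by at least
$$\left(\frac1\lambda-\frac\rho2\right)\sum_pD_p(f'_p-f_p)^2 .$$
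For $\lambda<2/\rho$, Theorems (2.1) and (2.2) of [1] therefore give convergence. Our result shows that no computable condition can be both necessary and sufficient for a fixed $\lambda$.

The networks $\mathcal T(s)$ have directed cycles and many paths per pair. We have not determined whether $Q_1$ is undecidable for acyclic networks with all paths allowable, or for many pairs with a bounded number of paths each.

## 3. Appendix. Hardness of Problem $Q_1$ for One Pair

We reduce the clique problem to the existence of a two-cycle. Let a graph have $n$ vertices, adjacency matrix $J$ and clique number $\omega$, and let $2\le K\le n$. The theorem of Motzkin and Straus [16] states that the maximum of $x\cdot Jx$ over probability vectors is $1-1/\omega$. Put
$$W=I+J/n,\qquad\eta=(1-1/K)/n,\qquad\ell=3n^3 .$$
The matrix $W$ is positive semidefinite and has entries in $[0,1]$.

The single pair has unit demand. Its allowable paths are two *rest paths* and two *sides* $A,B$. Each side has one bundle for each vertex of the graph. The links are as follows.

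- For each side and each rest path, a link of slope $\ell$ is shared by that whole side and that rest path.
- A link of slope $2-W_{ij}$ is shared by bundle $i$ of $A$ and bundle $j$ of $B$.
- Each path joins its shared links to one another and to the terminals by private links.

A rest path has private slope 1 and free cost 0. Every other path has free cost $\ell-2+\eta$, placed on its private links. The bundles have size $k=\lceil(2\ell+2n+1)/\lambda\rceil$ and private slopes as in section 2.1. The construction has polynomial size.

The difference between the two rest flows contracts by the factor $1-\lambda$. Hence in a two-cycle they are equal, as are the flows within each bundle. For such a pattern, let $z^A,z^B$ be the bundle flows and $z_0$ the total rest flow. Put $\tilde M=M-\ell$. Then (2.2) and (1.2) give
$$(z^A)'=\Big[Wz^B-Rz^A+\big(\tilde M-\eta-(\ell-2)(1-|z^B|)\big)\mathbf 1\Big]_+,\tag{3.1}$$
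$$z_0'=\big[z_0+(\tilde M-z_0/2)/D_0\big]_+,\qquad D_0=(2\ell+1)/(2\lambda).\tag{3.2}$$
Here $R$ has nonnegative entries, and (3.1) also holds with $A$ and $B$ exchanged.

Suppose $\omega\ge K$, and let $x$ be uniform on a maximum clique. Then $(Jx)_i\le1-1/\omega$, with equality on the clique. Place $x$ on one side. With $\tilde M=\eta-(1-1/\omega)/n\le0$, equations (3.1) and (3.2) transfer it to the other side. This is a two-cycle.

Conversely, let $x,y$ be a two-cycle with rest flows $u\le v$. Let $\tilde M_x,\tilde M_y$ be the values of $\tilde M$ which produce $x,y$. By (3.2),
$$\tilde M_x\le v/2+D_0(u-v)\le\tfrac12,\qquad\tilde M_x+\tilde M_y\le(u+v)/2 .$$
Since $x\neq y$, we have $u<1$, and we may assume $x^A\ne0$. By (3.1), $(\ell-2)(1-|y^B|)<3/2$. Thus $|y^B|\ge1-\delta$, where $\delta=2/\ell$. The same argument excludes $x^B\ne0$. It follows that $u\le v\le\delta$, that $|x^A|\ge1-\delta$, and that $\tilde M_x+\tilde M_y\le\delta$.

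Let $a=x^A/|x^A|$ and $b=y^B/|y^B|$. Averaging (3.1) over the positive coordinates, with weights $a$ and $b$ respectively, gives
$$a\cdot a-\delta\le\tilde M_x-\eta+a\cdot Wb,\qquad b\cdot b-\delta\le\tilde M_y-\eta+a\cdot Wb .$$
Add these and use $2a\cdot Wb\le a\cdot Wa+b\cdot Wb$. The Motzkin–Straus theorem then yields
$$\frac2n\left(\frac1\omega-\frac1K\right)\le3\delta=\frac2{n^3}.$$
If $\omega<K$, then $1/\omega-1/K>1/n^2$, a contradiction. Hence a two-cycle exists if and only if $\omega\ge K$. This completes the proof of Theorem (1.2). Q.E.D.
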